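# ON THE PROPER EFFICIENCY OF SOLUTIONS OF LINEAR PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the closed pointed convex cones in a real Banach space for which the Arrow–Barankin–Blackwell theorem holds on all generalized polyhedra or, equivalently, for which Stiemke's alternative holds for all closed subspaces. There are two conditions: complete lexicographic systems of weights must be replaceable by one strictly positive weight, and the faces cut out by incomplete systems must be *ample*. When the exposed faces of finite codimension obey a linear error bound, the criterion involves exposed faces alone. Nonclosed subspaces are treated as well. The positive cone of an infinite-dimensional Banach lattice always fails the test, whereas every infinite-dimensional separable Banach space has cones without a bounded base that pass it.

*2020 Mathematics Subject Classification.* Primary 90C29; Secondary 46B40, 90C48.

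*Key words and phrases.* Proper efficient point, theorem of the alternative, face of a cone, basic sequence.

In [1], Fu showed that proper efficient points are dense in the efficient set of a compact set if the closed ordering cone has a base, and in that of a weakly compact set if the base is bounded. The theorem of Arrow, Barankin, and Blackwell [2] follows. For linear problems in finite dimensions more is true: every efficient point minimizes a strictly positive weight, and compactness plays no role ([2, 3]). This is a form of Stiemke's theorem of the alternative [4].

Here we ask which ordering cones in a Banach space keep this property. Theorem 1 gives a necessary and sufficient condition for an arbitrary closed pointed convex cone. Theorem 2 gives a purely geometric one under an error bound on the exposed faces of finite codimension, a hypothesis which is void if there are no such faces. Theorems 3 and 4 apply these results to linear vector optimization and to approximating families of cones.

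We begin by fixing the terminology.

All spaces are real Banach spaces, and *cone* means closed pointed convex cone. Throughout, $C\ne\{0\}$ is a cone in $X$. We write $[S]$ for the closed linear span of $S$, $d(x,S)$ for distance, and $B_V$ for the closed unit ball of $V$. For a cone $G\subset V$, put
$$G^*=\{g\in V^*:g\ge0\text{ on }G\},\qquad G^\sharp=\{g\in V^*:g>0\text{ on }G\setminus\{0\}\}.$$
A functional is *uniformly positive* on $G$ if it dominates $\delta\|\cdot\|$ there for some $\delta>0$. Such functionals form the interior of $G^*$, and for $G\neq\{0\}$ one exists exactly when $G$ has a bounded base. The *codimension* of $G$ is that of $[G]$.

As in [1], $E(A,C)$ consists of the $x\in A$ with $(x-C)\cap A=\{x\}$, and $\operatorname{Ps}E(A,C)$ of the points at which some member of $C^\sharp$ attains its minimum on $A$. For convex $A$, the latter are the proper efficient points in the sense used in [1]. For a linear subspace $M$, consider the implication
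$$M\cap C=\{0\}\quad\Longrightarrow\quad M^\perp\cap C^\sharp\ne\emptyset. \tag{S}$$
We call $C$ a *Stiemke cone* if (S) holds for all closed subspaces, and a *strong Stiemke cone* if it holds for all linear subspaces. A cone with a weakly compact base is a Stiemke cone, since the base can be strictly separated from $M$.

Basic sequences in a cone are always taken to consist of unit vectors. We use two classical facts.

**(B1)** A set of unit vectors contains no basic sequence iff its weak closure is weakly compact and omits $0$ [5, Theorem 1.5.6]. Hence a sequence of unit vectors without a nonzero weak cluster point has a basic subsequence.

**(B2)** If $(b_n)$ is a basic sequence of unit vectors, its coefficient functionals are uniformly bounded and $\bigcap_m[b_n:n\ge m]=\{0\}$. If $\sum\|p_n-b_n\|<\infty$, then a tail of $(p_n)$ is basic and equivalent to the same tail of $(b_n)$ [5, Theorem 1.3.9].

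A cone $G$ is *nearly solid in* $V$ if $G+L=V$ for some finite-dimensional subspace $L$. It is *ample in* $V$ if for every basic sequence $(b_n)$ in $G$ there is a finite-dimensional subspace $L$ with
$$G+[b_n:n\ge1]+L=V.$$
Nearly solid cones are ample. An ample cone that contains a basic sequence has finite codimension. Neither property changes if $V$ is replaced by a closed subspace of finite codimension containing $G$.

**Lemma 1.** *Let $G\ne\{0\}$ be a cone in $V$.*

(a) *For a closed subspace $Y$, we have $G+Y=V$ iff there is $\eta>0$ with $\|g|_Y\|\ge\eta\|g\|$ for all $g\in G^*$.*

(b) *$G$ is nearly solid iff it has finite codimension and an interior point relative to $[G]$.*

(c) *$G$ contains no basic sequence iff it has a weakly compact base.*

*Proof.* (a) If $G+Y=V$, the set $\{g\in G^*:\|g|_Y\|\le1\}$ is bounded below at every point of $V$. It is therefore norm bounded, which gives $\eta$.

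Conversely, suppose that $\eta$ exists. If $x\notin\operatorname{cl}(G+B_Y)$, separation yields $g\in G^*$ with $g(x)<-\|g|_Y\|$, so $\|x\|>\eta$. Thus $\eta B_V\subset\operatorname{cl}(G+B_Y)$. Given $x\in\eta B_V$, choose successively $c_k\in G$ and $y_k\in2^{-k}B_Y$, $k\ge0$, with
$$\Big\|x-\sum_{j\le k}(c_j+y_j)\Big\|\le2^{-k-1}\eta .$$
Since $\sum y_j$ converges, so does $\sum c_j$, and $x\in G+Y$.

(b) If $e$ is interior to $G$ in $[G]$, then $G+\mathbb Re=[G]$, which proves sufficiency. Now let $G+L=V$. Then $G$ has finite codimension, and we may assume $V=[G]$. By (a), the set $\Sigma=\{g\in G^*:\|g|_L\|=1\}$ is weak\* compact and generates $G^*$. Each $g\in\Sigma$ is positive at some point of $G$. By compactness, a finite sum $e$ of such points satisfies $g(e)\ge\delta\|g\|$ on $G^*$ for some $\delta>0$. Hence $e+\delta B_V\subset G$.

(c) Let $Q$ be the weak closure of the set of unit vectors of $G$. If $G$ has a weakly compact base, then $Q$ is weakly compact and omits $0$. Conversely, assume that $Q$ has these two properties. At each point of $Q$ some member of $G^*$ is positive, so a finite sum $\psi$ of such functionals satisfies $\psi\ge\delta>0$ on $Q$. The base $G\cap\{\psi=1\}$ is a weakly closed subset of $[0,1/\delta]\,Q$, hence weakly compact. Now use (B1). ∎

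The next lemma supplies one weight at a time.

**Lemma 2.** *Let $G\ne\{0\}$ be a cone in $V$, and $M$ a linear subspace with $M\cap G=\{0\}$. Assume either that $M$ is closed and $G$ is ample in $V$, or that $G$ is nearly solid in $V$. Then some $\psi\in G^*\cap M^\perp$ is not identically zero on $G$.*

*Proof.* If $M$ is closed and $G$ has a weakly compact base, separate the base from $M$. In the remaining cases $W=[G]$ has finite codimension. A functional on $W$ vanishing on $M\cap W$ extends to a member of $M^\perp$: set it equal to zero on a finite-dimensional complement of $M\cap W$ in $M$, and apply the Hahn–Banach theorem. So we may assume $V=[G]$, and any nonzero element of $G^*\cap M^\perp$ will do. If $G$ is nearly solid, we obtain one by separating $M$ from $\operatorname{int}G$.

Let $M$ be closed and $G$ ample, and suppose that $G^*\cap M^\perp=\{0\}$. Then $G+M$ is dense. Fix $c\in G\setminus\{0\}$ and take $c_n\in G$ with $d(c+c_n,M)\to0$. Since $\|c+c_n\|\ge d(-c,G)>0$, normalization gives unit vectors $b_n\in G$ with $d(b_n,M)\to0$. Their weak cluster points lie in $G\cap M=\{0\}$. Passing to a subsequence, we may assume that $(b_n)$ is basic and that $b_n-t_n\in M$, where $\sum\|t_n\|<\infty$. On $Y=[b_n:n\ge1]$ the operator
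$$K\Big(\sum\lambda_nb_n\Big)=\sum\lambda_nt_n$$
is compact, and $y-Ky\in M$ for $y\in Y$.

We have $-c\notin G+M$. By Lemma 1(a), there are unit functionals $g_k\in G^*$ with $\|g_k|_M\|\to0$. Their weak\* cluster points belong to $G^*\cap M^\perp$, so $g_k\to0$ pointwise, and hence uniformly on compact sets. Consequently
$$\|g_k|_Y\|\le(1+\|K\|)\,\|g_k|_M\|+\|g_k\circ K\|\to0 .$$
It follows that $\|g_k|_{Y+L}\|\to0$ for every finite-dimensional $L$. By Lemma 1(a), $G+Y+L\ne V$ for all such $L$, contrary to ampleness. ∎

For the converse we must push a whole subspace, with all its signed combinations, off the cone.

**Lemma 3.** *Let $G$ be a cone in $V$ and $c\in G$ a unit vector. Assume one of the following.*

(a) *$G$ is not ample in $V$.*

(b) *$G$ is not nearly solid in $V$.*

(c) *$G$ is not nearly solid in $V$, has no bounded base, and $G^\sharp\neq\emptyset$.*

*Then there is a linear subspace $M\subset V$ such that $M\cap G=\{0\}$ and $h(c)=0$ for every $h\in G^*\cap M^\perp$. In cases* (a) *and* (c), *$M$ is closed. In case* (b), *it is the range of a bounded operator on $\ell^1$.*

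*Proof.* Put $\alpha_k=1/k!$ and $\eta_k=\alpha_k/k$ for $k\geq 1$. Then $\sum_{j>k}\alpha_j\le\eta_k$ and $\sum_k\alpha_k<2$. We first find a closed subspace $Y\ni c$, unit functionals $g_k\in G^*$ and unit vectors $v_k$ such that
$$g_k(v_k)>\tfrac12,\qquad |g_k(v_j)|\le\eta_k\ \ (j<k),\qquad g_k(y)=O(\eta_k)\ \text{ for each }y\in Y. \tag{1}$$
In cases (a) and (c), $Y$ will contain a basic sequence $(b_n)$ of $G$.

In case (a), take a basic sequence witnessing the failure of ampleness and put $Y=[b_n:n\ge1]+\mathbb Rc$. In case (b), put $Y=\mathbb Rc$. In both cases $G+Y+L\ne V$ for every finite-dimensional $L$. Given $v_1,\dots,v_{k-1}$, Lemma 1(a) provides a unit $g_k\in G^*$ of norm at most $\eta_k$ on $Y+[v_j:j<k]$. We then choose $v_k$.

In case (c), fix $f\in G^\sharp$. At step $k$, choose a unit $g_k\in G^*$ of norm at most $2^{-k}\eta_k$ on the span of $c$ and the $v_j,b_j$ with $j<k$. Then choose $v_k$. As there is no bounded base, some unit vector $b_k\in G$ satisfies
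$$(f+g_1+\dots+g_k)(b_k)\le2^{-k}\eta_k .$$
Thus $0\le g_k(b_j)\le2^{-j}\eta_k$ for all $j$ and $k$. Since $f(b_j)\to0$, the sequence $(b_j)$ has no nonzero weak cluster point. Replace it by a basic subsequence and let $Y=[b_j:j\ge1]+\mathbb Rc$. The coefficients of each expansion are bounded, so (1) holds.

Next, split $\mathbb N$ into infinite sets $I_n^+,I_n^-$, $n\ge1$, and put
$$r_n=\frac{4^{-n}}2\Big(\sum_{k\in I_n^+}\alpha_kv_k-\sum_{k\in I_n^-}\alpha_kv_k\Big).$$
Then $\|r_n\|\le4^{-n}$. We claim that
$$\sum\lambda_nr_n\notin G+Y\quad\text{for every nonzero bounded sequence }(\lambda_n). \tag{2}$$
Write the sum as $x=\sum a_k\alpha_kv_k$, where $a_k=\pm4^{-n}\lambda_n/2$ for $k\in I_n^\pm$. By (1),
$$g_k(x)=a_k\alpha_kg_k(v_k)+O(\eta_k).$$
If $\lambda_n\ne0$, infinitely many $a_k$ equal $-4^{-n}|\lambda_n|/2$, and so $\liminf g_k(x)/\alpha_k<0$. For $x'\in G+Y$, however, (1) gives $\liminf g_k(x')/\alpha_k\ge0$. This proves (2).

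In case (b), let $M$ be the range of $T\lambda=\sum\lambda_n(c+r_n)$, $\lambda\in\ell^1$. By (2), $T\lambda\in G$ forces $\lambda=0$. Also $c\in\operatorname{cl}M$, which settles this case.

In cases (a) and (c), put
$$p_n=b_n+2^{-n}c+r_n ,$$
and let $M$ be the closed span of a tail of $(p_n)$ as in (B2). Every element of $M$ has the form $\sum\lambda_np_n=y+\sum\lambda_nr_n$, with $y\in Y$ and $(\lambda_n)$ bounded. Hence $M\cap G=\{0\}$ by (2). If $h\in G^*\cap M^\perp$, then for large $n$
$$0\le2^{-n}h(c)=-h(b_n)-h(r_n)\le4^{-n}\|h\|,$$
so $h(c)=0$. ∎

A possibly empty or transfinite sequence $(g_\alpha)_{\alpha<\xi}$ in $X^*$ is a *lexicographic system* if each $g_\alpha$ is nonnegative, and not identically zero, on $C\cap\bigcap_{\beta<\alpha}\ker g_\beta$. Its *kernel* is $V=\bigcap_{\alpha<\xi}\ker g_\alpha$, with $V=X$ for the empty system. The cone $C\cap V$ is a face of $C$. The system is *complete* if this face is $\{0\}$.

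**Theorem 1.** *The cone $C$ is a Stiemke cone if and only if both of the following hold.*

(L) *The kernel of every complete lexicographic system is annihilated by a member of $C^\sharp$.*

(F) *If $V$ is the kernel of an incomplete lexicographic system, then $C\cap V$ is ample in $V$.*

*It is a strong Stiemke cone if and only if* (L) *holds and* (F) *holds with "nearly solid" in place of "ample". For this it suffices that* (S) *hold for the ranges of all bounded operators from Banach spaces into $X$.*

*Proof.* Condition (L) is a special case of (S). If (F) fails, Lemma 3(a), applied to $G=C\cap V$, gives a closed subspace violating (S). If $C\cap V\neq\{0\}$ is not nearly solid in $V$, Lemma 3(b) gives an operator range violating (S). Closed subspaces are operator ranges. So the conditions are necessary, and the stronger pair already follows from (S) for operator ranges.

For sufficiency, let $M\cap C=\{0\}$, with $M$ closed in the first assertion. We construct a lexicographic system in $M^\perp$ by transfinite recursion. If the system obtained so far is incomplete and has kernel $V\supset M$, apply Lemma 2 to $C\cap V$, extend the resulting functional to $X$, and append it. The kernels decrease strictly, so the recursion ends with a complete system. Its kernel contains $M$, and (L) gives an element of $M^\perp\cap C^\sharp$. ∎

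Under an error bound, lexicographic systems can be eliminated. For $g\in C^*$, let $G_g=C\cap\ker g$ be the face *exposed* by $g$; in particular $G_0=C$. We call $g$

- *singular* if $g(b_n)\to0$ along some basic sequence $(b_n)$ in $C$;
- *critical* if it is singular and $G_g\ne\{0\}$;
- *sharp* if there is $\kappa$ such that $d(x,G_g)\le\kappa g(x)$ for all $x\in C$.

**Lemma 4.** *Suppose that $g\in C^*$ is not singular. Then $G_g$ is $\{0\}$ or has a weakly compact base. If $\psi\in X^*$ is positive on $G_g\setminus\{0\}$, then $\psi+ng$ is uniformly positive on $C$ for some $n$. In particular, $C$ has a bounded base.*

*Proof.* The first statement follows from Lemma 1(c). If the second fails, there are unit vectors $c_n\in C$ with $\psi(c_n)+ng(c_n)<1/n$. Then $g(c_n)\to0$, so by (B1) the sequence has a nonzero weak cluster point $c$. But $c\in G_g$ and $\psi(c)\le0$, a contradiction. ∎

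**Theorem 2.** (i) *If $C$ is a Stiemke cone, then*
$$G_g\text{ has finite codimension and is ample in }X\text{ for every critical }g. \tag{3}$$
*If, moreover, $C$ has no bounded base, then every nonzero exposed face is nearly solid in $X$.*

(ii) *Assume that every critical functional whose face has finite codimension is sharp. Then $C$ is a Stiemke cone if and only if* (3) *holds.*

(iii) *If every $g\in C^*$ with $G_g\ne\{0\}$ is sharp and has a face that is nearly solid in $X$, then $C$ is a strong Stiemke cone.*

*Proof.* (i) Let $g$ be critical and $G=G_g$. By Lemma 3(a), $G$ is ample in $\ker g$, hence in $X$. To obtain finite codimension, it remains to find a basic sequence in $G$. This is immediate if $g=0$.

Otherwise take $e$ with $g(e)=1$, a unit vector $c\in G$, and a basic sequence $(b_n)$ in $C$ with $g(b_n)\le4^{-n}$. Put
$$p_n=b_n+2^{-n}c-g(b_n)e,\qquad M_m=[p_n:n\ge m]\subset\ker g .$$
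Any $h\in C^*\cap M_m^\perp$ satisfies $2^{-n}h(c)\le4^{-n}|h(e)|$ for $n\ge m$, so $h(c)=0$. By (S), $M_m$ contains a unit vector $x_m\in C$, and necessarily $x_m\in G$. By (B2), $\bigcap_mM_m=\{0\}$. Hence $(x_m)$ has no nonzero weak cluster point, and it has a basic subsequence. This proves (3).

Now let $C$ have no bounded base, and let $G=G_g\ne\{0\}$. Suppose that $G$ has a bounded base, and let $U\subset X^*$ be the nonempty open set of functionals uniformly positive on $G$. For $\psi\in U$, apply (S) to $\ker g\cap\ker\psi$. We obtain $a\psi+bg\in C^\sharp$, and evaluation on $G$ shows that $a>0$. Therefore
$$U\subset\bigcup_n\,(C^*-ng).$$
By Baire's theorem $C^*$ has an interior point, a contradiction. So $G$ has no bounded base. Also $C^\sharp\ne\emptyset$, by (S) with $M=\{0\}$. Lemma 3(c) now shows that $G$ is nearly solid in $\ker g$, hence in $X$.

(ii) and (iii). Only sufficiency remains. Let $M\cap C=\{0\}$, with $M$ closed in (ii). Put $N=C^*\cap M^\perp$, and suppose that $G_g\ne\{0\}$ for all $g\in N$.

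In (ii), every $g\in N$ is critical. Indeed, a nonsingular $g$ would have a face with a weakly compact base. Separating that base from $M$ by some $\psi\in M^\perp$, we would get $\psi+ng\in N\cap C^\sharp$ from Lemma 4. Thus, in both (ii) and (iii), each $G_g$ with $g\in N$ has finite codimension and satisfies the hypotheses of Lemma 2 with $V=X$.

These codimensions are bounded. If they tended to infinity along $g_k\in N$, then $\sum2^{-k}g_k/(1+\|g_k\|)\in N$ would expose a face of infinite codimension. Choose $g\in N$ for which the codimension is greatest.

Lemma 2 gives $\psi\in M^\perp$ that is nonnegative and not identically zero on $G_g$. By sharpness,
$$\psi(x)\ge-\|\psi\|\,d(x,G_g)\ge-\kappa\|\psi\|\,g(x)\qquad(x\in C).$$
Hence $g'=\psi+(1+\kappa\|\psi\|)g$ belongs to $N$, and $G_{g'}=G_g\cap\ker\psi$. This face has greater codimension than $G_g$, a contradiction. ∎

For several classes of cones the answer takes a short form.

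**Corollary.** (a) *Suppose that no exposed face other than $C$ and $\{0\}$ has finite codimension. Then $C$ is a Stiemke cone iff it is ample in $X$ and every critical functional vanishes on $C$.*

(b) *Let $X$ be reflexive, and suppose that some nonzero exposed face, possibly $C$ itself, is not nearly solid in $X$. Then $C$ is a Stiemke cone iff it has a bounded base.*

(c) *The positive cone of an infinite-dimensional Banach lattice is not a Stiemke cone.*

(d) *A product $C_1\times C_2$ of nonzero cones is a Stiemke cone iff it has a weakly compact base.*

*Proof.* A functional vanishing on $C$ is sharp, so (a) follows from Theorem 2(ii). Part (b) follows from Theorem 2(i), since a cone with a bounded base in a reflexive space has a weakly compact one.

For (c), take disjoint positive unit vectors $x_n$. They form a basic sequence spanning a sublattice, whose coordinate functionals have positive extensions $\phi_n$ of norm one. The functional $g=\sum_{n\ge2}2^{-n}\phi_n$ is singular, and
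$$x_1\in G_g\subset\bigcap_{n\ge2}\ker\phi_n .$$
This violates (3).

For (d), suppose that the product is a Stiemke cone and that, say, $C_1$ has no weakly compact base. Some $h\in C_1^\sharp$ is not uniformly positive. This is clear if $C_1$ has no bounded base. If $C_1\cap\{f=1\}$ is a bounded base, James's theorem [6] gives a functional $\phi$ that does not attain its infimum $\beta$ on it, and we take $h=\phi-\beta f$. By Lemma 4 with $\psi=0$, $h$ is singular. Thus $(h,0)$ is critical, while its face $\{0\}\times C_2$ has infinite codimension. This contradicts (3). The converse is clear. ∎

We now return to efficient points. Following [7], a *generalized polyhedron* is the intersection of a closed affine subspace with finitely many closed half-spaces. The set of values of a linear problem is $T(D)$, where $D$ is a generalized polyhedron in a Banach space $Z$ and $T:Z\to X$ is bounded and linear.

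**Theorem 3** (the Arrow–Barankin–Blackwell theorem for linear problems). (i) *The following are equivalent:*

- *$C$ is a Stiemke cone;*
- *$E(A,C)=\operatorname{Ps}E(A,C)$ for every generalized polyhedron $A\subset X$;*
- *$E(A,C)\subset\operatorname{cl}(\operatorname{Ps}E(A,C))$ for every generalized polyhedron $A\subset X$.*

(ii) *The same equivalences hold for strong Stiemke cones, with $A$ ranging over all sets $T(D)$ as above.*

*Proof.* Suppose that density holds for a linear subspace $A=M$ with $M\cap C=\{0\}$. Then some $h\in C^\sharp$ attains a minimum on $M$, and so vanishes on $M$. Hence density implies the Stiemke property in (i), and the strong property in (ii), by the last assertion of Theorem 1.

Conversely, assume the relevant property and let $x\in E(A,C)$. By the Minkowski–Weyl theorem, applied to the active constraints, the set $P=\mathbb R_+(A-x)$ has the form
$$P=M+\mathbb R_+v_1+\dots+\mathbb R_+v_k,$$
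where $M$ is a linear subspace, closed in (i). Moreover $P\cap(-C)=\{0\}$. We show by induction on $k$ that every such $P$ admits an $h\in C^\sharp$ with $h\ge0$ on $P$. For $k=0$ this is (S).

Write $P=P'+\mathbb R_+v_k$. If $P'+\mathbb Rv_k$ meets $-C$ only at $0$, absorb $\mathbb Rv_k$ into $M$ and use the induction hypothesis. Otherwise $-c=p'+tv_k$ for some $c\in C\setminus\{0\}$ and $p'\in P'$, and necessarily $t<0$. Take $h\in C^\sharp$ nonnegative on $P'$. Then $t\,h(v_k)=-h(c)-h(p')<0$, so $h(v_k)>0$. This completes the induction, and $x\in\operatorname{Ps}E(A,C)$. The remaining implications are immediate. ∎

Theorem 2(i) severely restricts Stiemke cones without a bounded base. Nevertheless, they are plentiful.

**Lemma 5.** *Let $C=\{x:\ell_i(x)\ge0\text{ for all }i\in I\}$, where $(\ell_i)$ is a bounded family in $X^*$. Suppose that for each $c\in C\setminus\{0\}$ there is $\delta>0$ such that $\ell_i(c)<\delta$ for only finitely many $i$. Then $C$ is a strong Stiemke cone.*

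*Proof.* Let $g\in C^*$ and $G=G_g\ne\{0\}$. Choose $c\in G\setminus\{0\}$ for which the finite set $J=\{i:\ell_i(c)=0\}$ is minimal. Considering $c+c'$ with $c'\in G$, we see that $G$ lies in $W=\bigcap_{i\in J}\ker\ell_i$. Put $P=\{x:\ell_i(x)\ge0\text{ for }i\in J\}$. The numbers $\ell_i(c)$, $i\notin J$, are bounded away from zero. So there is $\rho>0$ such that
$$x\in C,\quad x+w\in P\quad\Longrightarrow\quad x+w+\rho\|w\|c\in C. \tag{4}$$

Taking $x=0$ in (4), we see that $g\ge0$ on $P$, and hence $g=0$ on $W$. It also follows that $P\cap\ker g\subset G+\mathbb Rc$. Therefore
$$P\cap\ker g=W=G+\mathbb Rc,$$
and $G$ is nearly solid.

The image of $P$ in the finite-dimensional space $X/W$ is a closed cone on which $g$ is strictly positive. Hence $d(p,W)\le\kappa g(p)$ on $P$ for some $\kappa$. For $x\in C$, choose $w$ with $x+w\in W$ and $\|w\|\le2\kappa g(x)$. By (4), $x+w+\rho\|w\|c\in G$. Thus $g$ is sharp, and Theorem 2(iii) applies. ∎

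**Theorem 4.** *Let $X$ be separable and infinite-dimensional, and let $C\ne\{0\}$ be any cone in $X$. There is a decreasing sequence of strong Stiemke cones $C_m$, none of which has a bounded base, such that*
$$C\setminus\{0\}\subset\operatorname{int}(C_m),\qquad\bigcap_mC_m=C.$$

*Proof.* By separability, $C=\{x:\phi_n(x)\ge0\text{ for all }n\}$ for some unit functionals $\phi_n$. Then $f=\sum2^{-n}\phi_n\in C^\sharp$. Put
$$C_m=\Big\{x:f(x)+\frac mn\,\phi_n(x)\ge0\text{ for all }n\Big\}.$$
Letting $n\to\infty$ shows that $f\ge0$ on $C_m$. If $x\in C_m$ and $f(x)=0$, then $x\in C$, so $x=0$. Thus $C_m$ is pointed, and at each of its nonzero points the constraints tend to $f(x)>0$. Lemma 5 applies.

The cones decrease because $f\ge0$ on each of them. At $c\in C\setminus\{0\}$ all constraints are at least $f(c)$, so $c\in\operatorname{int}(C_m)$. Letting $m\to\infty$ with $n$ fixed gives $\bigcap_mC_m=C$.

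Finally, take $e\in C$ with $f(e)=1$, and unit vectors $x_k$ annihilated by $f,\phi_1,\dots,\phi_k$. Both vectors $(m/k)e\pm x_k$ belong to $C_m$. Their norms tend to $1$ and their sum tends to $0$. So no functional is uniformly positive on $C_m$. ∎

Three examples show the range of these results.

**Example 1.** In the Hilbert space $H=\mathbb R\times\ell^2$, the cone
$$C=\{(t,y):|y_n|\le nt\text{ for all }n\}$$
has no bounded base, and it is a strong Stiemke cone by Lemma 5. In $H\times\ell^2$, the cone $C\times\{0\}$ still satisfies (S) for closed subspaces $M$ of finite codimension. Indeed, a functional on $H$ vanishing on $M\cap H$ extends through the finite-dimensional quotient by $M$. Yet (3) fails for $g=0$. So the Stiemke property cannot be tested on subspaces of finite codimension.

**Example 2.** Suppose that the norm of $X$ is locally uniformly rotund, and let $\|f\|>1$. Then $C=\{x:\|x\|\le f(x)\}$ is a Stiemke cone, even when $X$ is not reflexive. For $x\in C$, the ball about $x$ of radius $(f(x)-\|x\|)/(1+\|f\|)$ lies in $C$. Hence
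$$f(x)-\|x\|\le(1+\|f\|)\,g(x)$$
for every unit $g\in C^*$. If $c\in G_g$ and $b_n\in C$ are unit vectors and $g(b_n)\to0$, this gives $\|c+b_n\|\to2$, so $b_n\to c$. Thus only $g=0$ can be critical. Since $C$ has interior points, Theorem 2(ii) applies.

**Example 3.** In $\mathbb R\times\mathbb R^2\times c_0$, let
$$C=\{(t,u,y):\|u\|_2\le t,\ \|y\|_\infty\le t\}.$$
A face containing $(1,u,y)$ contains $(1,u,y+w)$ whenever $\|w\|_\infty\le\frac12$ and $w$ is supported on the cofinite set $\{n:|y_n|\le\frac12\}$. So every nonzero closed face is nearly solid. The functionals
$$g_1=t-u_1,\qquad g_2=t-u_2-\sum_{n\ge1}2^{-n}y_n$$
form a complete lexicographic system. But $ag_1+bg_2\in C^*$ means that $a+b\ge\sqrt{a^2+b^2}+|b|$, which forces $b=0$, and $g_1\notin C^\sharp$. Hence (L) cannot be dropped from Theorem 1, nor sharpness from Theorem 2.

## Concluding remarks

Klee [8] proved strict separation of cones when one of them is locally compact. In the weak topology this gives (S) for closed subspaces and cones with a weakly compact base. We know of no earlier result giving (S) for all closed subspaces and a cone outside this class. The usual remedies change the problem. Theorems of Kreps–Yan type ([9, 10]) impose a condition on the closure of $M-C$. Lebedev and Zabreiko [11] restrict the subspace, for instance to a reflexive subspace of $L_1$. Luan [12] treats generalized polyhedra under polyhedral orderings. The density theorems in [1], and more recent ones such as [13], assume compactness or weak compactness of the set or of a section.

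Daniilidis, De Bernardi, and Miglierina [14] showed that density for weakly compact convex sets can fail without a bounded base. They used the cone of Example 1 for a counterexample on strict maximality. Theorems 3 and 4 show that a bounded base is not necessary for linear problems. Approximating families of cones, as in Theorem 4, were studied by Sterna-Karwat [15].

Several of our tools are known. Lemma 1(a) is a case of the open mapping theorem for convex multifunctions [16], and Lemma 1(b) is a conic form of the description of compactly epi-Lipschitzian sets in [17]. The recursion in Theorem 1 is a transfinite version of the facial reduction of Borwein and Wolkowicz [18]. Finite lexicographic systems are used to describe Pareto optima in [19]. Statement (2) is a one-sided relative of the constructions of operator ranges with trivial intersection surveyed in [20]. For the cone over the unit ball of $c_0$, the finite-codimensional case of Lemma 5 is close to the proximinality theorem of [21].

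One limitation should be stated. Condition (L) is itself the implication (S), restricted to the kernels of complete lexicographic systems. We have removed it only under the error bound of Theorem 2, and we do not claim that this bound is necessary.
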